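# The Worst-Case Error of Hypergraph Decomposition in Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypergraph decomposition trains one policy for each of several overlapping groups of agents, and each agent executes the mean of its copies. The known bound on the resulting value error is linear in the disagreement between the copies, with a coefficient proportional to the number of agents $n$. Under the same assumptions, we determine the true size of this error. With exact local models, we find the first-order coefficient on every weighted hypergraph. For evenly split rewards and bounded hyperedge sizes and degrees, we prove matching upper and lower bounds of order
$$H\big(n\eta+\kappa\theta+n\theta^2\big).$$
Here $H$ is the effective horizon, $\eta$ and $\theta$ are the model error and the disagreement accumulated over it, and $\kappa$ depends only on the incidence matrix and on $\eta$. The earlier bound has $n$ in place of $\kappa$. At $\eta=0$, we show that $\kappa$ has order $\sqrt n$ on square traffic grids, is bounded on 2-connected graphs, and vanishes exactly under a linear-algebraic condition. When it vanishes, the error is quadratic in the disagreement. We also improve the accompanying trust-region guarantee by a factor of the horizon.

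## 1 Introduction

Large cooperative systems are often trained in small groups, because a critic over all agents is too expensive. HygRL (Anonymous, 2026) lets these groups overlap. Each hyperedge optimizes a local surrogate problem, and each agent averages the policies trained for it. The global theorem of that paper, its Theorem 2, bounds the gap between the true return and the sum of the surrogate returns. Its proof estimates each hyperedge separately and adds the estimates.

Related bounds address other parts of this problem. For a single model, the simulation lemma of Kearns & Singh (2002) was made tight by Lobel & Parr (2024). Chen & Peng (2025) control per-agent value decomposition through a measure of transition coupling, and Wang et al. (2026) give tight bounds for disjoint teams. For overlapping regions, Amaya-Corredor et al. (2026) isolate a structural error that vanishes without overlap. Averaging is known to cancel first-order terms when all copies are evaluated by the same function (see, e.g., Izmailov et al., 2018). Hyperedges, however, have different objectives, and none of these results determines how much cancellation survives.

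We show that the answer is a property of the hypergraph. Our contributions are the following.

**(i) The exact first-order coefficient.** Theorem 1 replaces the linear disagreement term of the earlier bound by the value of a finite optimization problem. It covers all hypergraphs, reward weights and error profiles, and the coefficient is attained for exact local models.

**(ii) Matching bounds.** Theorem 2 gives the worst-case error up to factors depending only on the largest hyperedge size and degree. Corollary 1 removes the additive model error by fitting the surrogates to the executed policy. Corollary 2 shows that the loss accumulated per trust-region update is quadratic in the errors.

**(iii) Evaluation on standard topologies.** Theorem 3 treats grids, graphs and locally tree-like hypergraphs, and characterizes the hypergraphs with no linear term. These include both power-grid hypergraphs used to test HygRL.

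## 2 Model Formulation

We use the model of Anonymous (2026). A hypergraph $\mathcal H=(\mathcal N,\mathcal E)$ covers $n$ agents. Write $\mathcal E_i=\{e:i\in e\}$, $n_i=|\mathcal E_i|$, $d=\max_i n_i$ and $k=\max_e|e|$.

Agent $i$ has Polish state and action spaces. Its reward $r_i(z)$ is a function of the global state-action pair $z=(s,a)$, with $|r_i|\le R_i$. The initial law is $\mu$, the transition kernel is $P$, the discount is $\gamma\in[0,1)$, and $H=1/(1-\gamma)$. Policies are products of local policies $\pi_i(\cdot|s_i)$, and $J(\pi)$ is the discounted return for $\sum_i r_i$. Total variation (TV) distance takes values in $[0,1]$.

Rewards are divided by weights satisfying $\sum_{e\in\mathcal E_i}w_{i,e}=1$. Put
$$\tilde r_e=\sum_{i\in e}w_{i,e}r_i,\qquad R_e=\sum_{i\in e}|w_{i,e}|R_i.$$
Let $W\in\mathbb R^{\mathcal E\times\mathcal N}$ have entries $w_{i,e}$ for $i\in e$ and zero elsewhere. Let $P^e(\cdot|z)$ be the marginal of $P(\cdot|z)$ on the agents in $e$.

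**Definition 1 (Hypergraphic environment; Anonymous, 2026).** Each hyperedge has a surrogate kernel $P_e$ and a surrogate reward $r_e$ such that, for every $z$,
$$\|P^e(\cdot|z)-P_e(\cdot|z_e)\|_{\rm TV}\le\epsilon_p(e),\qquad |\tilde r_e(z)-r_e(z_e)|\le\epsilon_r(e)R_e.$$

The surrogate starts from the marginal $\mu_e$ of $\mu$, and its return is denoted $J_e$. Hyperedge $e$ holds a policy $\pi_e=\prod_{i\in e}\pi_{i,e}$. Agent $i$ executes $\bar\pi_i=n_i^{-1}\sum_{e\in\mathcal E_i}\pi_{i,e}$, and we write $\bar\pi_e=\prod_{i\in e}\bar\pi_i$. The decomposition error is
$$\mathrm{Err}=\Big|J(\bar\pi)-\sum_eJ_e(\pi_e)\Big|.$$

**Assumption 1 (Anonymous, 2026).** For all $i\in e$ and all $s_i$, $\|\pi_{i,e}(\cdot|s_i)-\bar\pi_i(\cdot|s_i)\|_{\rm TV}\le\delta_i$.

An *instance* consists of an environment, surrogates and policies. We abbreviate
$$\eta_e=\epsilon_r(e)+2\gamma H\epsilon_p(e),\qquad \delta_e=\sum_{i\in e}\delta_i,\qquad \phi_e=\epsilon_p(e)+\delta_e.$$

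**Discussion.** With $\mathcal F_a(x)=(1-\gamma^{a/x})x$, Theorem 2 of Anonymous (2026) states that
$$\mathrm{Err}\le\sum_e\Big(2H^2\mathcal F_{1+\epsilon_p(e)}(\phi_e)+H\big(3\epsilon_r(e)-2\epsilon_p(e)\big)\Big)R_e.\tag{1}$$
To first order in the errors, its right side is
$$H\sum_e\big(\eta_e+2\epsilon_r(e)\big)R_e+2H^2\sum_e\delta_eR_e.\tag{2}$$

## 3 Our Method

We compare all the hyperedges at once. Their rewards are combinations of the same $n$ functions, so their values cannot vary independently. Lemma 1 shows that, at every $z$, the vector of normalized local action values lies in the polytope
$$\mathcal B_\eta=\{Wx+u:\ |x_i|\le R_i,\ |u_e|\le\eta_eR_e\}\subset\mathbb R^{\mathcal E}.$$
The support function of this polytope is the seminorm
$$\|c\|_\eta=\sum_iR_i|(W^\top c)_i|+\sum_e\eta_eR_e|c_e|.$$

The deviations $\pi_{j,e}-\bar\pi_j$ sum to zero over $e$. They therefore have a first-order effect only when the hyperedges of $j$ value its actions differently. The next two definitions measure how much of this conflict fits inside $\mathcal B_\eta$.

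### 3.1 The Conflict Coefficient

Give agent $j$ the label set $X_j=\{o\}\cup\mathcal E_j$. A *table* is a map $F:\prod_jX_j\to\mathcal B_\eta$ whose coordinate $F_e$ depends only on the labels of agents in $e$. Write $F[o]$ for its value when every label is $o$. Write $F[j,e]$ for its value when $j$ has label $e$ and all other labels are $o$.

**Definition 2.** The conflict coefficient is
$$K_\eta(\delta)=\max_{F,(\sigma_j)}\ \sum_j\delta_j\sum_{e\in\mathcal E_j}\Big(F_e[j,e]-F_{\sigma_j(e)}[j,e]\Big),$$
where $F$ is a table and each $\sigma_j$ is a permutation of $\mathcal E_j$.

For fixed permutations this is a finite linear program. It involves no states, actions or dynamics.

### 3.2 The Conflict Number

For $y\in\mathbb R^{\mathcal E}$, let $\mathrm{osc}_j(y)=\max_{e,f\in\mathcal E_j}(y_e-y_f)$.

**Definition 3.** The conflict number $\kappa(\eta)$ is the maximum of $\sum_j\mathrm{osc}_j(y^j)$ over families of vectors $y^j$, with $y^j$ supported on $\mathcal E_j$, such that
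$$\sum_j|\langle c,y^j\rangle|\le\|c\|_\eta\qquad\text{for all }c\in\mathbb R^{\mathcal E}.\tag{3}$$

This quantity is easier to estimate. When all $\delta_i$ equal $\delta$, Lemma 4 gives $2\kappa(\eta)\delta\le K_\eta(\delta)\le2kd^2\kappa(\eta)\delta$.

## 4 Theoretical Analysis

We first treat arbitrary weighted hypergraphs, then obtain matching bounds for even weights. Two applications follow. The proofs are in Appendix A.

**Theorem 1.**

*(a) Under Definition 1 and Assumption 1,*
$$\mathrm{Err}\le H\sum_e\eta_eR_e+H^2K_\eta(\delta)+4H^3\sum_e\big(1+\epsilon_r(e)\big)\,\delta_e\big(\delta_e+\gamma\epsilon_p(e)\big)R_e.\tag{4}$$

*(b) Fix any hypergraph, weights, reward bounds and discount, and any $\eta_e\ge0$ and $\delta_i\in[0,1/n_i]$. There is a finite instance with $\epsilon_p(e)=0$ and $\epsilon_r(e)=\eta_e$ for which*
$$\mathrm{Err}\ge H^2K_\eta(\delta)-H\sum_e\eta_eR_e-8d^2H^3\sum_e(1+\eta_e)\delta_e^2R_e.\tag{5}$$

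*In particular, for exact surrogates and such $\delta_i$, the supremum of $\mathrm{Err}$ is $H^2K_0(\delta)+O\big(d^2H^3\sum_e\delta_e^2R_e\big)$.*

**Discussion.** Bounding each table entry separately gives $K_\eta(\delta)\le2\sum_e(1+\eta_e)\delta_eR_e$. Hence (4) is never worse than (2) at first order.

The disagreement coefficient in (2) is attained when only agents with $n_i=1$ have $R_i>0$, and these agents have $\delta_i=0$. In that case $\mathcal B_0=\prod_e[-R_e,R_e]$. Take $F_e=R_e$ if some agent has label $e$ and $F_e=-R_e$ otherwise, and let $\sigma_j$ have no fixed point when $n_j\ge2$. Any smaller coefficient must therefore use the structure of the weighted hypergraph.

The *uniform setting* has $R_i=1$ and the weights $w_{i,e}=1/n_i$ used by HygRL, on a connected hypergraph with at least two hyperedges. In this setting $\sum_eR_e=n$. A scalar $\eta$ denotes the constant profile. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive factors depending only on $k$ and $d$.

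**Theorem 2.** *In the uniform setting, let $\gamma\ge1/2$, $\eta,\delta\in[0,1]$ and $\theta=\min(1,H\delta)$. Let $\mathrm{Err}^*$ be the supremum of $\mathrm{Err}$ over all instances on $\mathcal H$ with $\eta_e\le\eta$ and $\delta_i\le\delta$. Then*
$$\mathrm{Err}^*\asymp H\big(n\eta+\kappa(\eta)\,\theta+n\theta^2\big).\tag{6}$$

**Discussion.** Over the same instances, (1) gives order $Hn(\eta+\theta)$ on every hypergraph. The lower bound in (6) holds on each individual hypergraph, so the order in (6) cannot be improved on any of them.

The term $n\eta$ is necessary because Definition 1 admits arbitrary surrogates. It can be avoided with occupancy-weighted models, a standard device in state aggregation (Singh et al., 1994; Van Roy, 2006). Let $\nu$ be the normalized discounted state-action occupancy of $\bar\pi$. Define the *fitted surrogates* by averaging $P^e(\cdot|z)$ and $\tilde r_e(z)$ over the conditional law $\nu(\mathrm dz_{-e}|z_e)$.

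**Corollary 1.** *Under Definition 1 and Assumption 1, the fitted surrogates satisfy*
$$\mathrm{Err}\le H^2K_{2\eta}(\delta)+4H^3\sum_e\delta_e^2R_e.$$

We next consider the off-policy form of HATRL (Zhong et al., 2024) analyzed by Anonymous (2026). The update is restated in Appendix A.4.

**Corollary 2.** *Let $\gamma>0$ and fix surrogates satisfying Definition 1. Run $T$ such updates, with any agent orders, and suppose Assumption 1 holds at every iterate. If $U$ is the right side of (4), then*
$$J(\bar\pi^T)\ge J(\bar\pi^0)-2U-\frac{TH}{3\gamma}\sum_e|e|\,(\eta_e+2H\delta_e)^2R_e.$$

**Discussion.** The loss allowed by Corollary 2 of Anonymous (2026) includes
$$\sum_e|e|\big(8\gamma H^3\mathcal F_1(\phi_e)+2H^2\epsilon_r(e)\big)R_e$$
at every update. Over the instances of Theorem 2, this has order $H^2n(\eta+\theta)$. When $H\delta\le1$, our recurring loss has order at most $Hn(\eta+\theta)^2$, and the first-order terms are paid only once. Even at $T=1$, the gain is at least a factor of order $H$.

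## 5 Benchmark Hypergraphs

We now evaluate the conflict number. Call agent $i$ *dominated* if $\mathcal E_i\subsetneq\mathcal E_j$ for some $j$, and let $n_{\rm dom}$ count such agents.

**Theorem 3.** *In the uniform setting, the following hold for $\eta\in[0,1]$.*

*(a) Always, $n_{\rm dom}+n\eta\lesssim\kappa(\eta)\le4n$.*

*(b) We have $\kappa(0)=0$ if and only if, for every agent $j$, each $x\in\mathbb R^{\mathcal N}$ with sum zero on all hyperedges avoiding $j$ has equal sums on all hyperedges containing $j$. In that case $\kappa(\eta)\le C_{\mathcal H}\eta$, with $C_{\mathcal H}$ depending only on $\mathcal H$.*

*(c) If the hyperedges are the unit squares of an $L_1\times L_2$ grid of agents, with $L_1,L_2\ge3$, then $\kappa(\eta)\asymp L_1+L_2+n\eta$.*

*(d) If $\mathcal H$ is a graph with $b$ end blocks, taking $b=1$ when it is 2-connected, then $\kappa(\eta)\lesssim b+n\eta$. For a tree with $b$ leaves, $\kappa(\eta)\asymp b+n\eta$.*

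*(e) If every $n_i>k$ and the bipartite incidence graph has girth greater than $4L+4$, for an integer $L\ge0$, then $\kappa(\eta)\lesssim n(1-1/k)^{L/2}+n\eta$.*

The proof, in Appendix B, uses random vectors in or near the kernel of $W^\top$. Nowhere-zero vectors in this kernel are studied as zero-sum flows; see Kaiser et al. (2016).

### 5.1 Traffic Grids

The grid hypergraphs of HygRL consist of unit squares. For a square grid, Theorems 2 and 3 give
$$\mathrm{Err}^*\asymp H\big(n\eta+\sqrt n\,\theta+n\theta^2\big).$$
The linear disagreement term scales with the perimeter. At $\eta=0$ and $\theta=n^{-1/2}$, the true worst case has order $H$, while (1) gives $H\sqrt n$.

### 5.2 Power Grids

The two power networks of HygRL have agents at the vertices and face centres of a cube or a dodecahedron. A hyperedge consists of a face centre and the endpoints of an edge of that face. Both networks satisfy criterion (b), as checked in Appendix B. On them,
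$$\mathrm{Err}^*\asymp Hn(\eta+\theta^2).$$
With fitted surrogates and $H\delta\le1$, the error is $O(H(\eta\theta+\theta^2))$, which has no first-order term in any parameter.

**Remark.** Even weights are necessary for complete cancellation. For general weights, the vectors $y^j=R_jW\mathbf 1_j$ satisfy (3). Thus
$$\kappa(0)\ge\sum_jR_j\Big(\max_{e\in\mathcal E_j}w_{j,e}-\min_{e\in\mathcal E_j}w_{j,e}\Big).$$

**Remark.** A small conflict number also limits what Definition 1 can describe: strong conflicts throughout a large grid require a large $\eta$. We make no claim about the error profiles of the benchmark simulators. Our hidden constants are not optimized, and the one in Theorem 3(d) is exponential in $d$. For small systems or large errors, (1) can be numerically smaller than our estimates.

## 6 Conclusion

Under mean aggregation, the first-order cost of disagreement is determined by how much conflict the incidence matrix permits. This yields the exact first-order coefficient for exact local models. It also yields the order of the worst-case error on every evenly weighted connected hypergraph with overlap and bounded hyperedge sizes and degrees. The optimal dependence on $k$ and $d$, and matching lower bounds for the two corollaries, remain open.

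## A Proofs of Theoretical Results

### A.1 Definitions of Basic Concepts

Let $\tau$ be independent of the trajectory, with $\Pr(\tau=t)=(1-\gamma)\gamma^t$. Then
$$\mathbb E\tau=\gamma H,\qquad\mathbb E(\tau+1)^2=(1+\gamma)H^2.$$
For an MDP and a policy, let $\zeta$ and $\nu$ be the laws of $s_\tau$ and $z_\tau$. Define the normalized values
$$v=\mathbb E\,r(z_\tau)=J/H,\qquad q(z)=\mathbb E[r(z_\tau)\mid z_0=z].$$
A subscript $e$ refers to the surrogate. For a possibly signed action kernel $p$, write $(pq)(s)=\int q(s,a)\,p(\mathrm da|s)$.

### A.2 Technical Lemmas

Lemma 1 uses the coupling behind the simulation lemma, and Lemma 2 is a standard policy-gradient expansion. We include both proofs to fix the constants.

**Lemma 1.** *Run the true system under $\bar\pi$. Run the surrogate of $e$ under a policy within TV distance $\beta$ of $\bar\pi_e$ at every state.*

*(a) Starting from $\mu$ and $\mu_e$, the two laws of $(s_\tau)_e$ are within TV distance $\gamma H(\epsilon_p(e)+\beta)$. Starting from pairs $z$ and $z_e$, the same holds for $(z_\tau)_e$.*

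*(b) If every surrogate uses $\bar\pi_e$, then*
$$\Big|v(\bar\pi)-\sum_ev_e(\bar\pi_e)\Big|\le\sum_e\eta_eR_e,\qquad\big(q_e(z_e)\big)_{e\in\mathcal E}\in\mathcal B_\eta\quad\text{for all }z.$$

*Proof.* While the local trajectories agree, couple their action draws and transitions maximally. One action draw and one transition separate them with probability at most $\beta+\epsilon_p(e)$. Each case of (a) involves $\tau$ draws of each kind, which proves (a).

For (b), $\beta=0$, so under either initialization the local pairs at time $\tau$ differ with probability at most $\gamma H\epsilon_p(e)$. When they agree, $\tilde r_e$ and $r_e$ differ by at most $\epsilon_r(e)R_e$. Otherwise they differ by at most $(2+\epsilon_r(e))R_e$. Their expectations are therefore within $\eta_eR_e$.

Summing over $e$ gives the first claim. Starting from $z$ gives $|q_e(z_e)-(Wx)_e|\le\eta_eR_e$, where $x_i=\mathbb E[r_i(z_\tau)\mid z_0=z]$. This vector $x$ is the same for all $e$ and satisfies $|x_i|\le R_i$, which gives the second claim. ∎

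**Lemma 2.** *Consider an MDP with reward bounded by $M$, and product policies $\pi,\pi'$. Put $\Delta_j=\pi'_j-\pi_j$. Suppose $\pi_j$ and $\pi'_j$ are within TV distance $h_j$ at every state, and let $\alpha=\sum_jh_j$. With $\zeta,q$ taken under $\pi$,*
$$\Big|v(\pi')-v(\pi)-H\sum_j\int(\Delta_j\otimes\pi_{-j})q\,\mathrm d\zeta\Big|\le4H^2\alpha^2M.$$

*Proof.* Let $g_t(u)=\mathbb E\,r(z_t)$ under the policies $\pi_j+u\Delta_j$, for $u\in[0,1]$. The trajectory law has one affine factor for each agent and each time $0,\dots,t$. Differentiating a factor replaces it by $\Delta_j$, whose absolute mass is at most $2h_j$. Hence
$$|g_t'|\le2\alpha(t+1)M,\qquad|g_t''|\le4\alpha^2(t+1)^2M.$$
We may therefore differentiate $g=\mathbb Eg_\tau$ termwise, and $|g''|\le8H^2\alpha^2M$.

To compute $g'(0)$, let $t'$ be the time of the differentiated factor and $t'+t''$ the time of the reward. The identity $\Pr(\tau=t'+t'')=H\Pr(\tau=t')\Pr(\tau=t'')$ gives the stated linear term. Taylor's theorem completes the proof. ∎

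The next lemma is where mean aggregation enters.

**Lemma 3.** *Let $(\Delta_e)$ be finitely many signed measures with $\sum_e\Delta_e=0$. Suppose each has total mass zero and a positive part of mass at most $\delta$. For bounded measurable functions $f_e$,*
$$\sum_e\int f_e\,\mathrm d\Delta_e\le\delta\max_\sigma\sum_e\sup_a\big(f_e(a)-f_{\sigma(e)}(a)\big),$$
*where $\sigma$ ranges over permutations of the index set.*

*Proof.* Let $m=\sum_e\Delta_e^+=\sum_e\Delta_e^-$, and define positive measures
$$m_{eg}=\frac{\mathrm d\Delta_e^+}{\mathrm dm}\,\frac{\mathrm d\Delta_g^-}{\mathrm dm}\,m.$$
Then $\sum_gm_{eg}=\Delta_e^+$ and $\sum_em_{eg}=\Delta_g^-$. If $A_{eg}$ is the mass of $m_{eg}$, then
$$\sum_e\int f_e\,\mathrm d\Delta_e=\sum_{e,g}\int(f_e-f_g)\,\mathrm dm_{eg}\le\sum_{e,g}A_{eg}\sup(f_e-f_g).$$

Row $e$ and column $e$ of $A$ have the same sum, which is at most $\delta$. Increase the diagonal until all these sums equal $\delta$. This does not change the right side. By the Birkhoff–von Neumann theorem, the resulting matrix is $\delta$ times a convex combination of permutation matrices. ∎

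**Lemma 4.** *If all $\delta_i$ equal $\delta$, then $2\kappa(\eta)\delta\le K_\eta(\delta)\le2kd^2\kappa(\eta)\delta$.*

*Proof.* Let $(y^j)$ satisfy (3). Since $\|\cdot\|_\eta$ is the support function of $\mathcal B_\eta$, every sum $\sum_j\xi_jy^j$ with $|\xi_j|\le1$ lies in $\mathcal B_\eta$.

For $n_j\ge2$, choose distinct $e^+,e^-\in\mathcal E_j$ with $y^j_{e^+}-y^j_{e^-}=\mathrm{osc}_j(y^j)$. Let $\sigma_j$ swap them, and put $\xi_j(e^\pm)=\pm1$. In all other cases put $\xi_j=0$. Then $F(\ell)=\sum_j\xi_j(\ell_j)y^j$ is a table with objective value $2\delta\sum_j\mathrm{osc}_j(y^j)$. This proves the lower bound.

Conversely, fix a table and permutations. The vector $y^{j,e}=F[j,e]-F[o]$ is supported on $\mathcal E_j$. Choose $e_j$ to maximize $\mathrm{osc}_j(y^{j,e})$, and put $y^j=y^{j,e_j}$. Since $\sum_{e\in\mathcal E_j}(F_e[o]-F_{\sigma_j(e)}[o])=0$, the objective is at most $d\delta\sum_j\mathrm{osc}_j(y^j)$.

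Greedy colouring divides the agents into at most $kd$ classes, each meeting every hyperedge at most once. Fix a class $I$. For $S\subseteq I$, give each $j\in S$ the label $e_j$ and all other agents the label $o$. By locality, the table then equals $F[o]+\sum_{j\in S}y^j$.

Given $c$, split $I$ according to the sign of $\langle c,y^j\rangle$ and subtract the two corresponding table values. Both lie in $\mathcal B_\eta$, so $\sum_{j\in I}|\langle c,y^j\rangle|\le2\|c\|_\eta$. Hence $\sum_{j\in I}\mathrm{osc}_j(y^j)\le2\kappa(\eta)$. Summing over the classes proves the upper bound. ∎

### A.3 Theorem 1 and Corollary 1

*Proof of Theorem 1(a).* Take $\zeta_e,q_e$ under $\bar\pi_e$, and take $\zeta$ in the true system under $\bar\pi$. Put
$$\Delta_{j,e}=\pi_{j,e}-\bar\pi_j,\qquad G_e=\sum_{j\in e}(\Delta_{j,e}\otimes\bar\pi_{e\setminus j})q_e,\qquad M_e=(1+\epsilon_r(e))R_e.$$
Then $|r_e|\le M_e$ and $|G_e|\le2\delta_eM_e$.

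By Lemma 2, $v_e(\pi_e)-v_e(\bar\pi_e)$ is within $4H^2\delta_e^2M_e$ of $H\int G_e\,\mathrm d\zeta_e$. By Lemma 1(a), replacing $\zeta_e$ with the marginal of $\zeta$ costs at most $4\gamma H^2\epsilon_p(e)\delta_eM_e$. Lemma 1(b) now gives
$$\frac{\mathrm{Err}}H\le\sum_e\eta_eR_e+H\int\Big|\sum_eG_e(s_e)\Big|\,\zeta(\mathrm ds)+4H^2\sum_e\delta_e\big(\delta_e+\gamma\epsilon_p(e)\big)M_e.$$
It remains to prove that, for every $s$,
$$\Big|\sum_eG_e(s_e)\Big|\le K_\eta(\delta).\tag{7}$$

Fix $s$. Let $f_{j,e}(a_j)$ be the average of $q_e(s_e,a_e)$ over the other actions, drawn from $\bar\pi_{e\setminus j}$. Since $\sum_{e\in\mathcal E_j}\Delta_{j,e}=0$, Lemma 3 gives
$$\sum_eG_e(s_e)\le\sup\sum_j\delta_j\sum_{e\in\mathcal E_j}\big(f_{j,e}(a_{j,e})-f_{j,\sigma_j(e)}(a_{j,e})\big),\tag{8}$$
where the supremum is over permutations $\sigma_j$ and actions $a_{j,e}$.

Fix such actions. Given labels $\ell$, let agent $j$ play $a_{j,\ell_j}$ if $\ell_j\ne o$, and an independent draw from $\bar\pi_j(\cdot|s_j)$ otherwise. Define $F_e(\ell)=\mathbb E\,q_e(s_e,a_e)$.

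This coordinate depends only on labels in $e$. Also $F(\ell)\in\mathcal B_\eta$, by Lemma 1(b) and convexity. Thus $F$ is a table, with $F_g[j,e]=f_{j,g}(a_{j,e})$ for $g\in\mathcal E_j$. The right side of (8) is therefore at most $K_\eta(\delta)$. Since $\mathcal B_\eta$ is symmetric, the same argument applies to $-q_e$, and (7) follows. ∎

*Proof of Theorem 1(b).* Take $F$ and $(\sigma_j)$ attaining $K_\eta(\delta)$. Agent $j$ has state and action space $X_j$ and starts at $o$. Put $\ell_j(z_j)=s_j$ if $s_j\ne o$, and $\ell_j(z_j)=a_j$ otherwise. Its next state is $\ell_j(z_j)$. The agents evolve independently, so we may use exact local kernels.

For every labelling, write $F(\ell)=Wx(\ell)+u(\ell)$ as in the definition of $\mathcal B_\eta$. Set $r_i(z)=x_i(\ell(z))$ and $r_e(z_e)=F_e(\ell(z))$. Definition 1 then holds with $\epsilon_r(e)=\eta_e$.

Let $\bar\pi_j$ give mass $\delta_j$ to each label in $\mathcal E_j$ and the remaining mass to $o$. Set
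$$\pi_{j,e}=\bar\pi_j+\delta_j\big(\mathbf 1_e-\mathbf 1_{\sigma_j^{-1}(e)}\big).$$
These are policies with mean $\bar\pi_j$, and they satisfy Assumption 1.

Expand both $v_e(\pi_e)$ and $v_e(\bar\pi_e)$ around the policy that always plays $o$. Under that policy, $\zeta_e$ is concentrated on the all-$o$ state, where the normalized action value is $F_e(a_e)$. Lemma 2 applies with $\alpha\le d\delta_e$. Subtracting the two expansions gives
$$v_e(\pi_e)-v_e(\bar\pi_e)\ge H\sum_{j\in e}\delta_j\big(F_e[j,e]-F_e[j,\sigma_j^{-1}(e)]\big)-8d^2H^2\delta_e^2(1+\eta_e)R_e.$$
The linear terms sum over $e$ to $HK_\eta(\delta)$. Lemma 1(b) then yields (5). ∎

*Proof of Corollary 1.* By convexity, the fitted kernel and reward are within $\epsilon_p(e)$ and $\epsilon_r(e)R_e$ of the original surrogates. They therefore satisfy Definition 1 with twice the original errors. The fitted reward is bounded by $R_e$.

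Let $\hat P_e$ be the fitted kernel, and let superscript $e$ denote marginals of the true occupancies. Marginalizing the flow equation $\zeta=(1-\gamma)\mu+\gamma\nu P$ gives
$$\zeta^e=(1-\gamma)\mu_e+\gamma\nu^e\hat P_e,\qquad\nu^e=\zeta^e\otimes\bar\pi_e.$$
This is the surrogate's flow equation, whose solution is unique. Hence $\zeta_e=\zeta^e$ and $\sum_ev_e(\bar\pi_e)=v(\bar\pi)$.

Both model-comparison costs in the proof of Theorem 1(a) therefore vanish. Apply Lemma 2 with $M=R_e$, and (7) with $2\eta$. ∎

### A.4 Theorem 2 and Corollary 2

*Proof of Theorem 2.* If $H\delta\ge1$, the upper bound follows from $\mathrm{Err}\le3Hn$. Otherwise $H\delta_e\le k\theta$ and $\gamma H\epsilon_p(e)\le\eta/2$. Since $K_\eta$ is nondecreasing in the profile $\eta$, inequality (4) and Lemma 4 give
$$\mathrm{Err}/H\le n\eta+2kd^2\kappa(\eta)\theta+8nk\theta(k\theta+\eta/2).$$
This proves the upper bound. For the lower bound, put $E=\mathrm{Err}^*/H$ and treat the three terms separately.

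*Model error.* Take $r_i=0$, $r_e=\eta R_e$ and exact kernels. This gives $E\ge n\eta$.

*Quadratic term.* Give each agent states and actions in $\{0,1\}$, with initial state $0$. Its reward and next state both equal $\max(s_i,a_i)$. Use exact surrogates. An agent playing $1$ with probability $p$ has normalized return
$$\vartheta(p)=1-\mathbb E(1-p)^{\tau+1}=\frac p{1-\gamma+\gamma p}.$$
In particular, $\vartheta(\delta)\ge\theta/2$.

For each agent, let one copy use $p=\delta$ and the other copies use $p=0$. Its contribution to $v(\bar\pi)-\sum_ev_e(\pi_e)$ is
$$\vartheta(\delta/n_i)-\frac{\vartheta(\delta)}{n_i}\ge\frac{\gamma(n_i-1)}{n_i^2}\,\vartheta(\delta)^2.$$
This is nonnegative, and is at least $\theta^2/(16d)$ when $n_i\ge2$. By connectedness, every hyperedge contains such an agent, so there are at least $n/(kd)$ of them. Thus $E\gtrsim n\theta^2$.

*Linear term.* If $\theta\le1/d$, then $\theta=H\delta$ and $\delta\le1/d$. Inequality (5) and Lemma 4 give
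$$2\kappa(\eta)\theta\le E+n\eta+16d^2k^2n\theta^2\lesssim E.$$
If $\theta>1/d$, then Theorem 3(a), proved independently below, gives $\kappa(\eta)\theta\le4dn\theta^2\lesssim E$. ∎

**The update in Corollary 2.** Fix $e$ and number its agents $1,\dots,m$ in update order. Let $\zeta^e$ and $\nu^{-e}$ be the marginals of the true occupancies of $\bar\pi$ on $e$ and on its complement. Put
$$r^e(z_e)=\int\tilde r_e(z_e,z_{-e})\,\nu^{-e}(\mathrm dz_{-e}).$$
Let $\bar q(z_e)$ be the normalized return of $r^e$ in the true system under $\bar\pi$, started from $(z_e,z_{-e})$ with $z_{-e}\sim\nu^{-e}$. The new policy $\pi'_j$ maximizes over $p$ the objective
$$H^2\int(\pi'_{<j}\otimes p\otimes\bar\pi_{>j})\bar q\,\mathrm d\zeta^e-8\gamma H^3R_e\sup_{s_j}\mathrm{KL}\big(\pi_{j,e}(\cdot|s_j)\,\|\,p(\cdot|s_j)\big).\tag{9}$$
Up to a term independent of $p$, this is the objective in Corollary 5 of Anonymous (2026).

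*Proof of Corollary 2.* Write $\pi=\pi_e$ and $R=R_e$. If $R=0$, the surrogate return is identically zero, so assume $R>0$. Let $h_j$ and $D_j$ be the suprema over states of the TV distance and the KL divergence from $\pi_j$ to $\pi'_j$. Let $h$ be the corresponding TV distance for the joint policies. Put $\alpha=\sum_jh_j$ and $D=\sum_jD_j$.

Subadditivity of TV, additivity of KL, Pinsker's inequality and Cauchy–Schwarz give
$$h\le\alpha,\qquad h^2\le D/2,\qquad D\ge2\alpha^2/m.\tag{10}$$

Let $q$ be the surrogate action value of $\pi$, and $\zeta'$ the surrogate state occupancy of $\pi'$. Lemma 1(a), together with the same coupling for $\pi$ and $\pi'$, gives
$$|\bar q|\le R,\qquad|\bar q-q|\le\big(\epsilon_r(e)+2\gamma H\phi_e\big)R,\qquad\|\zeta'-\zeta^e\|_{\rm TV}\le\gamma H(h+\phi_e).$$
The performance difference identity (Kakade & Langford, 2002) states that $v_e(\pi')-v_e(\pi)=H\int(\pi'-\pi)q\,\mathrm d\zeta'$. Replacing first $q$ and then $\zeta'$ yields
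$$v_e(\pi')-v_e(\pi)\ge H\int(\pi'-\pi)\bar q\,\mathrm d\zeta^e-2Hh\big(\epsilon_r(e)+2\gamma H\phi_e\big)R-4\gamma H^2h(h+\phi_e)R.$$

Now telescope:
$$\pi'-\pi=\sum_j\pi'_{<j}\otimes(\pi'_j-\pi_j)\otimes\pi_{>j}.$$
Replacing $\pi_{>j}$ by $\bar\pi_{>j}$ changes the $j$-th integral by at most $4h_j\delta_eR$. Comparing (9) at $p=\pi'_j$ and at $p=\pi_j$ therefore gives
$$H\int(\pi'-\pi)\bar q\,\mathrm d\zeta^e\ge8\gamma H^2DR-4H\alpha\delta_eR.$$
Combining these inequalities with (10) and $\gamma H+1=H$, we obtain
$$\frac{v_e(\pi')-v_e(\pi)}R\ge\frac{12\gamma}m(H\alpha)^2-4H\alpha(\eta_e+2H\delta_e)\ge-\frac m{3\gamma}(\eta_e+2H\delta_e)^2.$$
Multiply by $HR$ and sum over hyperedges and iterations. Applying (4) at iterations $0$ and $T$ completes the proof. ∎

## B Hypergraph Computation Details

All upper bounds of the form $\lesssim$ use one observation. Suppose a random vector $c$ and a number $p>0$ satisfy
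$$\mathbb E|\langle c,y\rangle|\ge p\,\mathrm{osc}_j(y)\quad\text{for every }j\text{ and every }y\text{ supported on }\mathcal E_j.\tag{11}$$
Taking expectations in (3) then gives
$$\kappa(\eta)\le\mathbb E\|c\|_\eta/p.\tag{12}$$
We also use that independent uniform signs $\xi_l$ satisfy $\mathbb E|\sum_l\xi_lt_l|\ge\max_l|t_l|$. This follows by conditioning on all but one sign.

### B.1 General Bounds

*Proof of Theorem 3(a).* Independent uniform signs $c_e$ satisfy (11) with $p=1/2$, and $\|c\|_\eta\le2n$. Hence $\kappa(\eta)\le4n$.

For each dominated agent $i$, choose a dominating agent $j$. Each $j$ is chosen at most $kd$ times. Keep one $i$ for each chosen $j$, and put $y^j=W\mathbf 1_i$. With all other vectors zero, this family satisfies (3), and $\mathrm{osc}_j(y^j)=1/n_i$. Thus $\kappa(\eta)\ge n_{\rm dom}/(kd^2)$.

For each $j$ with $n_j\ge2$, choose $e(j)\in\mathcal E_j$ and put $y^j=(\eta/n_j)\mathbf 1_{e(j)}$. This family satisfies (3) because $R_e=\sum_{j\in e}1/n_j$. There are at least $n/(kd)$ such agents, so $\kappa(\eta)\ge n\eta/(kd^2)$. ∎

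*Proof of Theorem 3(b).* At $\eta=0$, condition (3) makes each $y^j$ orthogonal to $\ker W^\top$, so $y^j\in\operatorname{range}W$. Conversely, any vector in this range that is supported on $\mathcal E_j$ is feasible after scaling, with all other vectors zero. The range consists exactly of the vectors $(\sum_{i\in e}x_i)_e$. This proves the criterion.

Under the criterion, $\mathrm{osc}_j$ vanishes on the kernel of the seminorm $y\mapsto\operatorname{dist}(y,\operatorname{range}W)$ on $\mathbb R^{\mathcal E_j}$. In finite dimension, it is therefore bounded by a constant times that seminorm. Every feasible $y^j$ lies in $\mathcal B_\eta$, so its Euclidean distance from the range is at most $n\eta$. Summing over $j$ gives $\kappa(\eta)\le C_{\mathcal H}\eta$. ∎

### B.2 Grids, Graphs and Locally Tree-Like Hypergraphs

*Proof of Theorem 3(c).* Every boundary agent is dominated, so (a) gives the lower bound.

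Index the squares by integer pairs $(m,l)$. With independent uniform signs $\xi_l$ and $\xi'_m$, put
$$c_{m,l}=(-1)^m\xi_l+(-1)^l\xi'_m.$$
The four values around an interior agent sum to zero, and $|c_{m,l}|\le2$. Hence $\|c\|_\eta\le4(L_1+L_2)+2n\eta$.

Let $y$ be supported on $\mathcal E_j$. Whenever $e,f\in\mathcal E_j$ share a side, one of the signs has coefficient $\pm(y_e-y_f)$ in $\langle c,y\rangle$. Any two squares in $\mathcal E_j$ are at most two such steps apart. Thus (11) holds with $p=1/2$, and (12) gives the upper bound. ∎

*Proof of Theorem 3(d).* Mark a non-cut vertex in each end block. If the graph is 2-connected, mark any two vertices instead. For every $j$, each component of $\mathcal H-j$ contains a marked vertex. If $j$ is not a cut vertex, this holds because there are at least two marks. If it is, each branch of the block-cut tree at $j$ contains an end block.

Form the bipartite double cover, with vertices $i^+,i^-$ and lifts $i^+u^-$, $i^-u^+$ of each edge $iu$. Add a vertex adjacent to both copies of every marked vertex. This graph stays connected after deleting $j^+$ and $j^-$, because paths in $\mathcal H-j$ to marked vertices lift. Consequently, for distinct edges $e=ju$ and $f=ju'$, some cycle uses $j^+u^-$ and $j^+u'^-$ and no other lift of an edge in $\mathcal E_j$.

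Choose uniformly a subgraph in which all degrees are even, and give it an Eulerian orientation. Assign a lifted edge the value $+1$ if it points from a plus vertex to a minus vertex, $-1$ if it points the other way, and $0$ if it is absent. Let $c_e$ be the sum over the two lifts of $e$.

Then $|c_e|\le2$. The sum $\sum_{e\in\mathcal E_i}c_e$ is zero at unmarked vertices and has absolute value at most $2$ at marked ones. Thus $\|c\|_\eta\le2(b+1)+2n\eta$.

The even subgraphs form a vector space over $\mathbb F_2$. The restriction of our random subgraph to the at most $2d$ lifts of $\mathcal E_j$ is therefore uniform on a subspace. With probability at least $4^{-d}$, it consists of exactly the two lifts above. On this event, parity excludes an edge from $j^+$ to the added vertex. One lift enters $j^+$ and the other leaves, so $c$ restricts to $\pm(\mathbf 1_e-\mathbf 1_f)$ on $\mathcal E_j$.

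Hence (11) holds with $p=4^{-d}$, which proves the upper bound. In a tree, the end blocks correspond to the leaves, and every leaf is dominated. Part (a) gives the matching lower bound. ∎

*Proof of Theorem 3(e).* Put $\lambda=1-1/k$. Fix $j$ and distinct $e,f\in\mathcal E_j$. The ball of radius $2L+2$ around $j$ in the incidence graph is a tree. Say that a hyperedge at distance $2l+1$ has level $l$.

Define $c^{j,e,f}$ to equal $\mathbf 1_e-\mathbf 1_f$ on level $0$. For $l<L$, a hyperedge of level $l+1$ reached from $g$ through agent $i$ receives the value $-c_g^{j,e,f}/(n_i-1)$. All remaining entries are zero.

From one level to the next, the sum of squares is multiplied by at most $(k-1)/\min_i(n_i-1)\le\lambda$. The sum over $\mathcal E_i$ vanishes except when $i$ is at distance $2L+2$, where it equals the value on the parent hyperedge. Therefore
$$\|c^{j,e,f}\|_2^2\le2k,\qquad\|W^\top c^{j,e,f}\|_2^2\le2k\lambda^L.$$

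Let $c$ be the sum of these at most $nd^2$ vectors with independent uniform signs. Then (11) holds with $p=1$, and
$$\mathbb E\|c\|_2^2\le2knd^2,\qquad\mathbb E\|W^\top c\|_2^2\le2knd^2\lambda^L.$$
Since $|\mathcal E|\le nd$ and $R_e\le k$, Cauchy–Schwarz gives $\mathbb E\|c\|_\eta\lesssim n\lambda^{L/2}+n\eta$. Apply (12). ∎

### B.3 The Power Networks

Fix $j$, and let $x$ have sum zero on every hyperedge avoiding $j$. Two face centres other than $j$ have equal values whenever their faces share an edge avoiding $j$. The dual graph is an octahedron or an icosahedron, and it stays connected after removing one vertex or the edges of one triangle. Thus all centres other than $j$ have a common value $-t$. It follows that $x_u+x_{u'}=t$ on every polyhedron edge $uu'$ avoiding $j$.

If $j$ is a centre, every hyperedge containing it has sum $x_j+t$.

If $j$ is a polyhedron vertex, any two of its polyhedron neighbours are joined by an even walk avoiding $j$. In the cube, there is such a walk of length two. In the dodecahedron, deleting $j$ leaves a connected graph containing a pentagon, so walks of either parity exist. The neighbours therefore have equal values, and all hyperedges containing $j$ have equal sums. This verifies the criterion of Theorem 3(b). ∎
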